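# Driver Employment in Ride-Sharing Networks with Mixed Autonomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what happens to the number of human drivers as autonomous vehicles (AVs) become cheaper in the ride-sharing model of Wei, Rodriguez, Pedarsani and Coogan. First, we give an explicit interval of AV costs below which no network employs drivers and above which no network uses AVs. We then show that inside this interval, if drivers stay at least two periods on average, the change in employment can approximate any continuous function of the AV cost that vanishes at the upper end, while the AV fleet remains arbitrarily small. Next, for a platform that assigns riders freely, we find the sharp threshold in driver retention at which this amplification begins. Finally, we determine exactly when AVs can multiply employment by an unbounded factor. The constructions hold under driver priority, AV priority, weighted priority and free assignment.

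## I. Introduction

Ride-sharing platforms have begun to operate AVs alongside human drivers. The two kinds of vehicle provide the same service, so one expects that cheaper AVs mean fewer drivers, and that a small AV fleet has a small effect on employment.

Wei, Rodriguez, Pedarsani and Coogan [1] added AVs to the spatial pricing model of Bimpikis, Candogan and Saban [2]. On a star network they observed three successive regimes as the AV cost falls: drivers only, a mixed fleet, and AVs only. Wei, Pedarsani and Coogan [3] considered further priority rules and determined the thresholds between the regimes for a specific family of networks.

The effect of AVs on drivers has been studied in other models, both without a network [4], [5] and with drivers who position themselves strategically [6], [7]. In particular, Benjaafar, Wang and Yang [6] find in a two-location model that automation can benefit drivers. More broadly, it is well known that automation can raise labor demand by lowering costs [8], and that a multiproduct monopolist can respond paradoxically to a change in cost [9]. To our knowledge, no earlier work determines which employment responses a ride-sharing network can produce, or how large they can be.

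In this paper, we answer these questions for the model of [1]. Theorem 1 shows that, inside an explicit interval of costs, the model places essentially no restriction on the response. The form of this statement is borrowed from the Sonnenschein–Mantel–Debreu theorem on excess demand [10]. Its proof builds a chain of markets, each of which reverses and enlarges a supply shock received from the previous one. Theorem 2 shows that, under free assignment, the threshold at which such chains work is also the threshold for arbitrary networks. Theorem 3 gives a necessary and sufficient condition for the relative gain in employment to be unbounded. We work directly with the nonconvex priority problems and do not use the convex reformulations of [1], [3].

Section II states the model and Section III collects properties of optimal equilibria. Section IV introduces networks that can be solved explicitly. Sections V and VI contain the main theorems, Section VII gives a small example, and Section VIII concludes.

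## II. Problem Formulation

For a vector $a$, we write $|a|=\sum_i|a_i|$ and $a^\pm=\max\{\pm a,0\}$. Vector inequalities and maxima are componentwise.

### A. Model Definition

There are $n$ equidistant locations, and the parameters are as in [1]:

- $\theta_i$ is the mass of potential riders per period at location $i$.
- $A=[\alpha_{ij}]$ is the row-stochastic matrix of their destinations.
- $\beta\in(0,1)$ is the probability that a driver stays for another period.
- $\omega>0$ is a driver's lifetime outside option. We write $h=(1-\beta)\omega$ for its value per period.
- $s>0$ is the cost of an AV per period.

**Assumption 1.** The matrix $A$ has zero diagonal and a strongly connected graph, and $\theta_i>0$ for all $i$. Willingness to pay is uniform on $[0,1]$, and $h<1$.

A *network* is a pair $(A,\theta)$ satisfying Assumption 1. Serving $d_i\in[0,\theta_i]$ riders requires the price $1-d_i/\theta_i$. Revenue is therefore
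$$R(d)=|d|-\|d\|^2,\qquad \|d\|^2:=\sum_i d_i^2/\theta_i ,$$
and the marginal revenue at $i$ is $\mu_i=1-2d_i/\theta_i$.

### B. Equilibrium Definition

Let $u_i$ and $v_i$ be the rides served at $i$ by drivers and by AVs, with $d=u+v\le\theta$. Let $x_i$ and $z_i$ be the masses of drivers and AVs at $i$, let $y_{ij}$ and $r_{ij}$ be their empty moves, and let $\delta_i$ be the mass of entering drivers.

**Definition 1.** An *equilibrium* is a nonnegative collection of these variables satisfying
$$
\begin{aligned}
x&=\beta(A^Tu+y^T\mathbf 1)+\delta, & y\mathbf 1&=x-u,\\
z&=A^Tv+r^T\mathbf 1, & r\mathbf 1&=z-v,
\end{aligned}\tag{1}
$$
together with one of the following *assignment rules*:

- driver priority: $u=\min\{x,d\}$;
- AV priority: $v=\min\{z,d\}$;
- weighted priority: $u_iz_i=v_ix_i$ for all $i$;
- free assignment: no further constraint.

It is *optimal* if it maximizes the profit $R(d)-\omega|\delta|-s|z|$ under that rule.

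With driver priority, this is the "original" optimization problem of [1, Sec. III]. The next two rules are from [3]. Optimal equilibria exist by compactness. All four rules are satisfied at location $i$ whenever
$$x_iz_i=0,\quad\text{or}\quad d_i=0,\quad\text{or}\quad d_i=x_i+z_i.\tag{2}$$

We call $X=|x|$ *employment* and write $Z=|z|$. Summing (1) gives $|\delta|=(1-\beta)X$. Thus total driver pay is $hX$, and profit is $R(d)-hX-sZ$. The *human-only system* has the additional constraint $z=0$. We denote its optimal rides, employment and profit by $u^0$, $X_0$ and $\pi_0$.

## III. Profit-Maximization Optimization Problem

Define the convex, positively homogeneous functions
$$\mathcal X(u)=|\max\{u,\beta A^Tu\}|,\qquad \mathcal Z(v)=|\max\{v,A^Tv\}|.$$

**Lemma 1.** Nonnegative vectors $u,v,x,z$ extend to a nonnegative solution of (1) if and only if $x\ge\max\{u,\beta A^Tu\}$ and $z\ge\max\{v,A^Tv\}$.

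*Proof.* Necessity is immediate. Conversely, $z-v$ and $z-A^Tv$ are nonnegative with equal sums, so they are the row and column sums of some $r\ge0$. The vector $g=x-\beta A^Tu$ has $|g|\ge\beta|x-u|$. Take $y_{ij}=(x_i-u_i)g_j/|g|$, or $y=0$ if $g=0$, and set $\delta=g-\beta y^T\mathbf 1\ge0$. ∎

Under free assignment, the platform therefore maximizes
$$\Phi(u,v)=R(u+v)-h\mathcal X(u)-s\mathcal Z(v).$$
The human-only system maximizes the strictly concave function $J(u)=\Phi(u,0)$, so $u^0$ and $X_0=\mathcal X(u^0)$ are unique. Moreover $X_0>0$, because a small multiple of a stationary distribution of $A$ is profitable.

For $U\in[0,h]^n$ and $W\in[0,s]^n$, put
$$c^U=h\mathbf 1-U+\beta AU,\qquad c^W=s\mathbf 1-W+AW .$$
The numbers $\omega-U_i$ play the role of the values of supply in [2]. In the next lemma, $A$ may be any stochastic matrix, and we allow $\theta_i=0$, in which case $d_i=0$.

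**Lemma 2.** A pair $(u,v)\ge0$ maximizes $\Phi$ if and only if there are such $U,W$ with the following properties.

1. Wherever $\theta_i>0$, we have $\mu_i\le c_i^U$, with equality if $u_i>0$, and $\mu_i\le c^W_i$, with equality if $v_i>0$.
2. $U_i=0$ if $u_i>\beta(A^Tu)_i$, and $U_i=h$ if $u_i<\beta(A^Tu)_i$.
3. $W_i=0$ if $v_i>(A^Tv)_i$, and $W_i=s$ if $v_i<(A^Tv)_i$.

The same holds for $J$, with $v=0$ and the conditions involving $W$ omitted.

*Proof.* We have $h\mathcal X(u)=\max_U u^Tc^U$ and $s\mathcal Z(v)=\max_W v^Tc^W$, and properties 2 and 3 describe the maximizers. Thus 1–3 are the subgradient optimality conditions of the concave problem without the constraint $d\le\theta$. Since $c^U,c^W\ge0$, they imply $d\le\theta/2$, so that constraint is immaterial. ∎

The next bound holds under every rule. The threshold $s=h$, that is, $s/\omega=1-\beta$, comes from [1, Prop. 1]; see also [3].

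**Proposition 1.** At every optimal equilibrium,
$$\|d-u^0\|^2\le(h-s)Z.$$
If $s>h$, then $Z=0$ and $X=X_0$. If $s=h$, then $X+Z=X_0$. If $s<h$, then
$$|X-X_0|\le Z+h^{-1}\sqrt{(h-s)|\theta|Z}.\tag{3}$$

*Proof.* Let $\pi$ be the optimal profit. By (2), $\pi\ge\pi_0$. Also $\mathcal X(d)\le\mathcal X(u)+\mathcal X(v)\le X+Z$, and $J+\|\cdot\|^2$ is concave. Hence
$$\pi_0\le\pi\le J(d)+(h-s)Z\le\pi_0-\|d-u^0\|^2+(h-s)Z .$$
This proves the first claim, and shows that $0\le\pi-\pi_0\le(h-s)Z$. The other claims follow from
$$h(X-X_0)=R(d)-R(u^0)-sZ-(\pi-\pi_0)$$
and $|R(d)-R(u^0)|\le|d-u^0|\le\sqrt{|\theta|}\,\|d-u^0\|$. ∎

## IV. Networks of Corridors and Pools

We first solve a class of idealized demand patterns. We then show that networks satisfying Assumption 1 reproduce their behavior under every rule.

Let $\psi$ be the piecewise linear function on $[0,\infty)$ that interpolates $\beta^t$ at the integers. It is convex and strictly decreasing, and
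$$\psi(t)\ge1-(1-\beta)t.\tag{4}$$
Fix $T\ge1$. Let $\tau$ be a random variable with values in $\{\lfloor T\rfloor,\lceil T\rceil\}$ and mean $T$, and put $b=\mathbb E\beta^\tau=\psi(T)$.

**Definition 2.** A *template* consists of the following parts.

- One *sink* $o$, with $\theta_o=0$ and $\alpha_{oo}=1$.
- *Pools* $j$, each a single location with $\theta_j>0$ and $\alpha_{jj}=1$.
- *Corridors* $k$, each a path of locations $t=0,\dots,\lceil T\rceil-1$. A ride from $t$ goes to $t+1$ with probability $\mathbb P(\tau>t+1\mid\tau>t)$. Otherwise it goes to a pool or to the sink, according to an exit distribution $(q_{kj})_j$. The demand at $t$ is proportional to $\beta^t\mathbb P(\tau>t)$ and has total $\Theta_k>0$.

When $T=1$, a corridor is a single location and $b=\beta$.

A *plan* consists of loads $\xi_k\ge0$ on the corridors and AV rides $v_j\ge0$ at the pools. Its driver rides are
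$$u_{k,t}=(1-\beta)\xi_k\beta^t\mathbb P(\tau>t),\qquad u_j=b\sum_kq_{kj}\xi_k .$$
Corridor $k$ then carries $(1-b)\xi_k$ rides. We have $v=A^Tv$ everywhere. We also have $u=\beta A^Tu$, except at the first location of each corridor, where nobody arrives, and at $o$, where nobody is served. Consequently,
$$\mathcal X(u)=\sum_k\xi_k(1-\beta bq_{ko}),\qquad \mathcal Z(v)=|v|.\tag{5}$$
All locations of corridor $k$ have the same marginal revenue $m_k$, and we write $\ell_j$ for that of pool $j$:
$$m_k=1-\frac{2(1-b)\xi_k}{\Theta_k},\qquad \ell_j=1-\frac{2(u_j+v_j)}{\theta_j}.\tag{6}$$
By convention, $\ell_o=\beta h$.

**Lemma 3.** Suppose that a plan has $\beta h\le\ell_j\le h$ at all pools and
$$(1-b)m_k+b\sum_jq_{kj}\ell_j=h\quad\text{for all }k.\tag{7}$$

1. If $v=0$, then $u$ is the human-only optimum of the template.
2. Suppose that $m_k<s(1+1/T)$ for all $k$, and that each pool has either $\ell_j<s$ and $v_j=0$, or $\ell_j=s\in(\beta h,h)$. Then $(u,v)$ is the unique maximizer of $\Phi$.

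*Proof.* At the pools and the sink, set $U_j=(h-\ell_j)/(1-\beta)\in[0,h]$ and $W_j=s$. In corridor $k$, set
$$U_{k,t}=\bar U\,\frac{b_t-b}{1-b},\qquad W_{k,t}=s\Big(1-\frac{T_t}{T}\Big),$$
where $\bar U=\sum_jq_{kj}U_j$, $b_t=\mathbb E[\beta^{\tau-t}\mid\tau>t]$ and $T_t=\mathbb E[\tau-t\mid\tau>t]$. Since $b\le b_t\le1$ and $0\le T_t\le T$, these multipliers lie in the required ranges. Also $U_{k,0}=0$ and $U_o=h$.

At a pool, $c_j^U=\ell_j$ and $c_j^W=s$. In corridor $k$, conditioning on one ride and using (7) gives
$$c^U_{k,t}=h+\frac{b(1-\beta)}{1-b}\bar U=m_k,\qquad c^W_{k,t}=s(1+1/T).$$
Lemma 2 now gives optimality in both parts.

For uniqueness, note that any feasible $(u',v')$, with $d'=u'+v'$, satisfies
$$\Phi(u',v')\le R(d')-u'^Tc^U-v'^Tc^W\le R(d')-\mu^Td'\le\Phi(u,v).$$
Equality throughout forces $d'=d$, and $v'_i=0$ wherever $\mu_i<c_i^W$. Only pools with $\ell_j=s$ remain. There $0<U_j<h$, so equality also forces $u'_j=\beta(A^Tu')_j$. This determines $u'_j$ from the corridor rides. ∎

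**Lemma 4.** Suppose that, for each $s$ in a compact set $S\subset(0,\infty)$, a template has a plan satisfying part 2 of Lemma 3, with totals $\hat X(s),\hat Z(s)$ in (5) that are continuous in $s$. Let $\hat X_0$ be its human-only employment. For every $\eta>0$ there is a network, with all $\theta_i$ equal, such that
$$|X_0-\hat X_0|\le\eta,\qquad|X-\hat X(s)|\le\eta,\qquad|Z-\hat Z(s)|\le\eta$$
for every $s\in S$, every rule and every optimal equilibrium.

*Proof.* For small $\varepsilon>0$, define $A^\varepsilon$ by making row $o$ uniform and diverting a fraction $\varepsilon$ of every other row to $o$. Replace location $i$ by $\lceil\theta_i/\varepsilon\rceil+2$ copies, each with demand $\varepsilon$. A rider at a copy of $i$ chooses a class $j$ with probability $A^\varepsilon_{ij}$, and then a uniformly random copy of $j$ other than the current location. This network satisfies Assumption 1.

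Suppose that the bound on $X$ or $Z$ fails along a sequence $\varepsilon\to0$, with costs $s_\varepsilon\to s\in S$. Spread the template's plan for $s$ evenly over the copies, and take the smallest $x,z$ allowed by Lemma 1. Outside the copies of $o$, arrivals have only decreased, so $x=u$ and $z=v$. At the copies of $o$, no rider is served. By (2), this is an equilibrium under every rule. Hence the limit inferior of the optimal profits is at least the template's maximum of $\Phi$.

Now sum the offending optimal equilibria over the copies of each location. The sums satisfy the inequalities of Lemma 1 for $A^\varepsilon$. By concavity, merging the copies does not decrease revenue. The sums are bounded, since profit is nonnegative, so a subsequence converges.

In the limit $d_o=0$, and the inequalities of Lemma 1 hold for the template. The limiting profit is at least the maximum of $\Phi$. By uniqueness, the limit has $X=\hat X(s)$ and $Z=\hat Z(s)$. Since these functions are continuous, this contradicts the choice of the sequence. The same argument with $v=z=0$ proves that $X_0\to\hat X_0$. ∎

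## V. Do Cheaper AVs Mean Fewer Drivers?

Let $s_*$ be the unique solution in $(0,1)$ of
$$(1-s)\,\psi\Big(\frac{s}{1-s}\Big)=1-h.\tag{8}$$
The left side decreases continuously from $1$ to $0$. By (4),
$$\beta h<\frac{h}{2-\beta}\le s_*<h .$$
If $h/(2-\beta)\le1/2$, in particular for the value $\omega=1$ used in [1], then $s_*=h/(2-\beta)$. Section VI shows that no network employs drivers when $s<s_*$, and Proposition 1 shows that no network uses AVs when $s>h$. We now study the interval between these costs.

**Definition 3.** A cost $s_0<h$ is *amplifying* if there are $T\ge1$ and $\ell\in(\beta h,s_0)$ such that, with $b=\psi(T)$ and $m=(h-b\ell)/(1-b)$,
$$m<\min\{1,\,s_0(1+1/T)\},\qquad \gamma:=\frac{b(1-\ell)}{(1-b)(1-m)}>1 .$$

**Lemma 5.** If $\beta\ge1/2$, every $s_0\in(s_*,h)$ is amplifying. If $2\beta(1-\beta h)>1-h$, every $s_0<h$ sufficiently close to $h$ is amplifying.

*Proof.* Let $\beta\ge1/2$. If $T=1$ and $m<1$, then $\gamma>1$, because $b=\beta$ and $\ell<h<m$.

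If $s_0\le1/2$, take $T=1$. Since $s_0>h/(2-\beta)$, we have $m<2s_0\le1$ for $\ell$ close to $s_0$.

If $s_0>1/2$, let $T_0=s_0/(1-s_0)$, so that $s_0(1+1/T)\ge1$ for $T\in[1,T_0]$. Since $s_0>s_*$, we may fix $\ell$ close to $s_0$ with $m<1$ at $T=T_0$. If $m<1$ also at $T=1$, take $T=1$. Otherwise, by continuity, we can choose $T\in[1,T_0]$ with $m<1$ arbitrarily close to $1$, and then $\gamma>1$.

For the second claim, choose $\ell\in(\beta h,h)$ with $(1-h)/2<\beta(1-\ell)<1-h$, and take $T=1$. The identity $(1-\beta)(1-m)=1-h-\beta(1-\ell)$ gives $m<1$ and $\gamma>1$. Since $m<(1+\beta)h<2h$, the interval $(\max\{\ell,m/2\},h)$ is nonempty, and every $s_0$ in it is amplifying. ∎

The next lemma is the main construction. AVs enter one pool, and the corridor supplying that pool shrinks. This leaves a second pool short of drivers, so a second corridor grows, and so on. Each stage multiplies the shock by about $-\gamma$.

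**Lemma 6.** Let $s_0$ be amplifying and let $\sigma\in(s_0,h)$. There are templates that satisfy part 2 of Lemma 3 for every $s\in[s_0,h]$, with
$$\hat Z(s)=C(\sigma-s)^+,\qquad \hat X(s)-\hat X_0=\lambda\hat Z(s),$$
where $C>0$, and $\lambda$ can be made to have either sign and arbitrarily large absolute value.

*Proof.* Take $T,b,\ell,m,\gamma$ from Definition 3. Fix $\zeta\in(0,1)$ so small that the solution $\ell'$ of $(1-\zeta)\ell'+\zeta\beta h=\ell$ is less than $s_0$. Fix $K\ge2$, and let $q>0$ be small.

*Step 1: the template.* Use pools $0,\dots,K$ and corridors $1,\dots,K$. Corridor $k<K$ exits to pools $k-1$ and $k$ with probabilities $q$ and $1-q$. Corridor $K$ exits to pool $K-1$, pool $K$ and the sink with probabilities $q$, $1-q-\zeta$ and $\zeta$.

Prescribe a baseline plan by
$$v=0,\quad \xi_k=q^{-2k},\quad \ell_0=\sigma,\quad \ell_1=\dots=\ell_{K-1}=\ell,\quad \ell_K=\ell'.$$
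Define $m_k$ by (7), so that $m_k\to m<1$ as $q\to0$. Then define the positive demands $\Theta_k,\theta_j$ by (6). The baseline is the human-only optimum. For small $q$, it also satisfies part 2 of Lemma 3 for all $s\in[\sigma,h]$. Below, $\xi_k,u_j,m_k,\ell_j$ denote baseline values.

*Step 2: the response to AVs.* Put $Z$ AV rides at pool $0$ and change each load $\xi_k$ by $\nu_kZ/b$. Total rides at pool $j$ change by $H_jZ$, where
$$H_j=\mathbf 1_{\{j=0\}}+\sum_kq_{kj}\nu_k .$$
By (6), condition (7) is preserved if
$$(1-b)(1-m_k)\nu_k+b\sum_{j\ne o}\rho_{kj}(1-\ell_j)H_j=0\quad\text{for all }k,\tag{9}$$
where $\rho_{kj}=bq_{kj}\xi_k/u_j$.

As $q\to0$, we have $\rho_{k,k-1}\to1$ for all $k$, and $\rho_{kk}\to0$ for $k<K$, while $\rho_{KK}=1$. Put
$$B=(1-b)(1-m)+b(1-\zeta)(1-\ell')=1-h-b\zeta(1-\beta h)>0 .$$
The linear system (9) converges to the nonsingular triangular system
$$\nu_1=-\gamma\,\frac{1-\sigma}{1-\ell},\qquad \nu_k=-\gamma\nu_{k-1}\ \ (1<k<K),\qquad \nu_K=-\frac{b(1-\ell)}{B}\nu_{K-1}.$$
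For small $q$, therefore, (9) has a unique solution, this solution converges, and $H_0\to1$.

*Step 3: optimality.* For $s\in[s_0,\sigma]$, take $Z=C(\sigma-s)$ with $C=u_0/((1-\sigma)H_0)$. The marginal revenue at pool $0$ is then exactly $s$.

Since $u_0=b/q$, we have $Z=O(q^{-1})$. All loads, and all $u_j$ with $j\ge1$, are at least a constant times $q^{-2}$. Thus the loads remain positive, and every other marginal revenue changes by $O(q)$, uniformly in $s$. For small $q$, part 2 of Lemma 3 applies throughout $[s_0,\sigma]$.

*Step 4: employment.* By (5), employment changes by $\lambda Z$, where
$$b\lambda=\sum_{k<K}\nu_k+(1-\beta b\zeta)\nu_K .$$
In the limit, $\sum_{k<K}\nu_k=(\nu_1+\gamma\nu_{K-1})/(1+\gamma)$. Using $1+\gamma=(1-h)/((1-b)(1-m))$, we obtain
$$\lim_{q\to0}\lambda=\frac{1-\sigma}{1-h}\left[(-1)^K\gamma^{K-1}\,\frac{b\zeta(1-\beta)}{B}-1\right].$$
Since $\gamma>1$, it suffices to choose $K$ large and of the appropriate parity, and then $q$ small. ∎

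**Theorem 1.** Let $\beta\ge1/2$ and $s_*<s_0<h$. Let $G:[s_0,h]\to\mathbb R$ be continuous with $G(h)=0$, and let $\eta>0$. There is a network, with all $\theta_i$ equal, such that
$$|X-X_0-G(s)|\le\eta\qquad\text{and}\qquad Z\le\eta$$
for every $s\in[s_0,h]$, every assignment rule and every optimal equilibrium.

*Proof.* By Lemma 5, $s_0$ is amplifying. Approximate $G$ within $\eta/3$ by a continuous piecewise linear function that vanishes near $h$. Such a function is a finite sum $\sum_ia_i(\sigma_i-s)^+$ with $\sigma_i\in(s_0,h)$ and $a_i\neq0$.

For each $i$, take a template from Lemma 6, always with the same $T$, such that $\sigma=\sigma_i$ and $\lambda_i$ has the sign of $a_i$. Choose the $|\lambda_i|$ so large that $\sum_i a_i/\lambda_i\le\eta/3$. Scaling all demands of a template scales its plans, so we may arrange that $C_i=a_i/\lambda_i$.

Join these templates at their sinks. The union satisfies part 2 of Lemma 3 on $[s_0,h]$, with
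$$\hat X(s)-\hat X_0=\sum_ia_i(\sigma_i-s)^+,\qquad \hat Z(s)\le\eta/3 .$$
Apply Lemma 4 with tolerance $\eta/3$. ∎

In particular, as AVs become cheaper, employment can pass above and below its human-only level any prescribed number of times. After rescaling, this happens with $\theta=\mathbf 1$, as in [1, Assumption 2]. The condition $G(h)=0$ is forced by Proposition 1. By (3), the networks must be large when $\eta$ is small and $G\ne0$.

Some condition on driver retention is needed, and the next theorem identifies the threshold. Put
$$\kappa=1-h-2\beta(1-\beta h).$$
Then $\kappa<0$ whenever $\beta\ge1/2$, while for each $\beta<1/2$ we have $\kappa>0$ for small $h$.

**Theorem 2.**

1. If $\kappa<0$, the conclusion of Theorem 1 holds for every $s_0<h$ sufficiently close to $h$.
2. If $\kappa>0$, it holds for no $s_0<h$. Indeed, under free assignment, every optimal equilibrium on every network satisfies
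$$|X-X_0|\le\frac{2(1+\beta)}{\kappa}\,Z .$$

*Proof.* The proof of Theorem 1 used only that $s_0$ is amplifying, so part 1 follows from Lemma 5.

For part 2, put
$$\underline e=1-(1+\beta)h,\qquad \bar Q=\frac{\beta(1-\beta h)}{1-\beta},$$
so that $\underline e-\bar Q=\kappa/(1-\beta)>0$. Let $U$ and $U^0$ be the driver multipliers of Lemma 2 for the mixed and human-only optima. Define
$$e=\mathbf 1-c^{U^0},\qquad Q=\frac{1-h}{1-\beta}\mathbf 1+U^0,\qquad \iota=\beta A^Tu^0-u^0 .$$
Then $Q\ge U^0$, and
$$e=Q-\beta AQ\le\mathbf 1,\qquad e-U^0\ge\underline e\,\mathbf 1,\qquad \beta AQ\le\bar Q\,\mathbf 1 .\tag{10}$$

Fix a common sign, and let $g=\pm(U-U^0)$, $D=\pm(u-u^0)$ and $S=\{i:g_i>0\}$. Both $c^U$ and $c^{U^0}$ have entries at most $(1+\beta)h<1$. So Lemma 2 gives $u^0_i=\theta_ie_i/2$ and $u_i=(\theta_i(1-c_i^U)/2-v_i)^+$. Therefore
$$|e_iD_i-u_i^0(g-\beta Ag)_i|\le v_i .\tag{11}$$

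If $U_i>U_i^0$, then $U_i>0$ and $U_i^0<h$, so $u_i\le\beta(A^Tu)_i$ and $\iota_i\le0$. If $U_i<U_i^0$, these last two inequalities are reversed. For either sign, it follows that
$$D_i+|\iota_i|\le\beta(A^TD^+)_i\qquad(i\in S).\tag{12}$$

Now consider the identity
$$\sum_iu_i^0(\beta Ag^+-g^+)_i=\sum_{i\in S}g_i\iota_i .$$
A term on the left is nonnegative if $g_i\le0$. By (11), it is at least $-e_iD_i-v_i$ if $g_i\ge0$. Hence
$$\sum_{g_i\ge0}e_iD_i^-\le\sum_{i\in S}(e_iD_i^++g_i\iota_i)+|v| .\tag{13}$$

If $\iota_i>0$, then $U_i^0=h\ge g_i$. On $S$, inequality (12) therefore gives
$$g_i\iota_i\le U_i^0\iota_i^+\le Q_i\big(\beta(A^TD^+)_i-D_i^+\big)+U_i^0D_i^- ,$$
where the expression in large parentheses is nonnegative. Substitute this into (13), and use
$$\sum_{i\in S}Q_i\beta(A^TD^+)_i\le\sum_i\beta(AQ)_iD_i^+ .$$
By (10), the terms in $D_i^+$ with $i\in S$ cancel, and we are left with
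$$\underline e\sum_{g_i\ge0}D_i^-\le\bar Q\sum_{g_i\le0}D_i^++|v| .\tag{14}$$

Let
$$P=\sum_{U_i\le U_i^0}(u_i-u_i^0)^++\sum_{U_i\ge U_i^0}(u_i-u_i^0)^- .$$
Adding (14) for the two signs gives $(\underline e-\bar Q)P\le2|v|$. By (12), we also have $(1-\beta)|D^+|\le\sum_{g_i\le0}D_i^+$ for each sign. Thus
$$|u-u^0|\le\frac{P}{1-\beta}\le\frac{2Z}{\kappa}.$$
Finally, $X=\mathcal X(u)$ under free assignment, and $\mathcal X$ is $(1+\beta)$-Lipschitz with respect to $|\cdot|$. ∎

## VI. How Many Jobs Can AVs Create?

We now compare employment with its human-only level in relative terms. Fix any assignment rule, and let $M(s)$ be the supremum of $X/X_0$ over all networks and optimal equilibria. The upper bounds rest on a way of handing part of the drivers' work to AVs.

**Lemma 7.** Let $s<1$ and $b_s=\psi(s/(1-s))$. For every $u\ge0$ there is $u'$ with $0\le u'\le u$ and
$$|u'|-s\mathcal Z(u')\ge(1-s)\left[|u|-\frac{1-b_s}{1-\beta}\big(\mathcal X(u)-\beta|u|\big)\right].$$

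*Proof.* Let $w^0=(u-\beta A^Tu)^+$, so that $|w^0|=\mathcal X(u)-\beta|u|$. There is a diagonal matrix $F$ with entries in $[0,1]$ such that $u=w^0+\beta FA^Tu$. Hence $u=\sum_{t\ge0}w^t$, where $w^{t+1}=\beta FA^Tw^t$ and $|w^t|\le\beta^t|w^0|$.

Put $t_s=s/(1-s)$, $L=\lfloor t_s\rfloor$ and
$$u'=\sum_{t\ge0}\beta^{(L-t)^+}w^t .$$
Then $u'\le\beta^Lw^0+A^Tu'$, so $\mathcal Z(u')\le|u'|+\beta^L|w^0|$. Also
$$|u'|\ge|u|-|w^0|\sum_{t<L}(\beta^t-\beta^L).$$
The claim follows because $\sum_{t<L}(\beta^t-\beta^L)+t_s\beta^L=(1-b_s)/(1-\beta)$. ∎

**Theorem 3.** The following hold under each assignment rule.

1. $M(s)=0$ if $s<s_*$, and $M(s)=1$ if $s\ge h$.
2. If $\beta\ge1/2$, then $M(s)>1$ for all $s\in(s_*,h)$.
3. For every $\beta\in(0,1)$, we have $M(s)=\infty$ if and only if
$$s<h\qquad\text{and}\qquad\psi\Big(\frac{s}{1-s}\Big)\le\frac{1-h}{1-\beta h}\le\beta.\tag{15}$$

*Proof.* For $s\ge h$, Proposition 1 gives $X\le X_0$, and its proof shows that the human-only optimum is optimal. Part 2 follows from Theorem 1. From now on, let $s<h$.

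Take an optimal equilibrium, and put $E=|u|-hX$ and $I=X-|u|\ge0$. Then $E+I=(1-h)X$. For any $0\le u'\le u$, the platform could serve $v+u'$ with AVs alone. By (2) this is allowed under every rule, and it costs at most $sZ+s\mathcal Z(u')$. Therefore
$$R(u+v)-R(u'+v)\ge hX-s\mathcal Z(u').\tag{16}$$

Taking $u'=0$ and using subadditivity of $R$ gives $R(u)\ge hX$, that is, $E\ge\|u\|^2\ge0$. Hence
$$(1-h)X_0\ge\pi_0\ge J(u/2)\ge E/2-\|u\|^2/4\ge E/4 .\tag{17}$$
The left side of (16) is also at most $|u|-|u'|$. Lemma 7 and $\mathcal X(u)\le X$ thus give
$$E\ge(1-s)b_sX-aI,\qquad a=\frac{(1-s)(1-\beta b_s)}{1-\beta}.\tag{18}$$
By (4), $0<a\le1$.

*Case 1: $s<s_*$.* By (18), $(1-h)X=E+I\ge(1-s)b_sX$. Since $(1-s)b_s>1-h$, we have $X=0$.

*Case 2: $b_s>(1-h)/(1-\beta h)$.* Since $I\le(1-h)X$, inequality (18) gives
$$E\ge\frac{(1-s)\,[\,b_s(1-\beta h)-(1-h)\,]}{1-\beta}\,X .$$
The coefficient is positive and does not depend on the network. With (17), this bounds $X/X_0$.

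*Case 3: $(1-h)/(1-\beta h)>\beta$.* Equivalently, $\bar c:=(1+\beta)h<1$. By Lemma 2, the human-only marginal revenues $\mu_i^0$ lie in $[0,\bar c]$, and
$$hX_0=\tfrac12\sum_i\theta_i\mu_i^0(1-\mu_i^0).$$
Since the optimal profit is at least $\pi_0$,
$$h(X-X_0)\le R(d)-R(u^0)\le\tfrac14\sum_i\theta_i(\mu_i^0)^2 .$$
Thus $M(s)\le1+\bar c/(2(1-\bar c))$.

*Case 4: (15) holds.* Choose $T\in[1,s/(1-s)]$ with $b=\psi(T)=(1-h)/(1-\beta h)$. Then $s(1+1/T)\ge1$. By (4), $s/(1-s)\ge h/(1-\beta h)$, so $s>\beta h$. For this $b$, equation (7) becomes
$$(1-b)(1-m_k)=b\sum_jq_{kj}(\ell_j-\beta h).\tag{19}$$

Use two pools and two corridors. Corridor 1 exits to pools $0$ and $1$ with probability $1/2$ each. Corridor 2 exits to pool $1$ with probability $q$, and otherwise to the sink. Prescribe the baseline
$$\xi_1=1,\quad\xi_2=0,\quad v=0,\quad\ell_0=h,\quad\ell_1=\beta h,$$
and define $\Theta_1,\theta_0,\theta_1$ by (6) and (19). Here $m_2=1$, so (19) holds for corridor 2 whatever the value of $\Theta_2$. Hence $\hat X_0=1$.

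At cost $s$, we seek a plan with $\ell_0=s$ and $\ell_1=\beta h+\varepsilon$. Equations (6) and (19) are satisfied by $v_1=0$ and
$$\xi_1=\frac{s-\beta h+\varepsilon}{h-\beta h},\qquad v_0=\frac b2\Big(\frac{1-s}{1-h}-\xi_1\Big),\qquad 2q\xi_2=1-\frac{\varepsilon}{1-\beta h}-\xi_1 ,$$
provided that $1-m_2=bq\varepsilon/(1-b)$. Fix $\varepsilon>0$, independently of $q$, so small that the three displayed quantities are positive and $\ell_1<s$. Then choose $\Theta_2$ to give the required $m_2$.

Both $m_k$ are less than $1$, so part 2 of Lemma 3 applies. As $q\to0$, we have $\hat X\ge(1-b)\xi_2\to\infty$, while $\hat X_0$ and $\hat Z$ stay fixed. Lemma 4 gives $M(s)=\infty$. ∎

## VII. Numerical Study

We illustrate Case 4 with a five-location template whose solution is exact. Take $\beta=1/2$, $\omega=4/3$ and $T=1$, so that $h=2/3$ and $s_*=4/9$. Listing the two corridors, the two pools and the sink in this order, let
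$$A=\begin{bmatrix}0&0&\frac12&\frac12&0\\0&0&0&\frac1{10}&\frac9{10}\\0&0&1&0&0\\0&0&0&1&0\\0&0&0&0&1\end{bmatrix},\qquad\theta=(24,\,2100,\,6,\,3,\,0).$$
For $t=2/3-s\in(0,1/6]$, the plan
$$\xi_1=4-9.6t,\qquad\xi_2=42t,\qquad v_0=5.4t,\qquad v_1=0$$
has $\ell_0=s$, $\ell_1=1/3+t/5$, $m_1=5/6+2t/5$ and $m_2=1-t/50$. It satisfies part 2 of Lemma 3, and $t=0$ gives the human-only optimum. Table I lists the resulting fleets.

**Table I. Optimal fleets as the AV cost falls**

| $s$ | AVs $Z$ | Drivers $X$ | Rides served by drivers |
|---|---|---|---|
| human-only | 0 | 4 | 4 |
| 0.65 | 0.09 | 4.3825 | 4.225 |
| 0.60 | 0.36 | 5.53 | 4.9 |
| 0.55 | 0.63 | 6.6775 | 5.575 |
| 0.50 | 0.90 | 7.825 | 6.25 |

AVs in pool $0$ make it less valuable to send drivers there, so corridor 1 shrinks and pool $1$ loses supply. The platform restores most of that supply through corridor 2, where only one ride in ten ends at pool $1$. Each unit of AVs brings $4.25$ additional units of drivers, and employment nearly doubles by $s=1/2$.

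By Lemma 4, networks satisfying Assumption 1 reproduce these fleet sizes to any accuracy under all four rules. By Theorem 3, the same networks employ no drivers once $s<4/9$.

## VIII. Conclusions

We studied driver employment in the mixed-autonomy model of [1] on arbitrary networks. For $\beta\ge1/2$, which includes every value in the numerical study of [1], AVs can create driver jobs at every cost strictly between $s_*$ and $h$, and at no cost below $s_*$ or at least $h$. Inside this interval, an arbitrarily small AV fleet can produce essentially any employment response. The relative gain is unbounded exactly under condition (15).

These are statements about the range of the model. The networks in Theorem 1 are large and specially designed, and we do not claim that they are typical of cities. The bound in Theorem 2 is proved only for free assignment. We also leave open the boundary case $\kappa=0$, the value of $M(s_*)$, and the exact value of $M(s)$ where it is finite in $(s_*,h)$.

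## References

[1] Q. Wei, J. A. Rodriguez, R. Pedarsani, and S. Coogan, "Ride-sharing networks with mixed autonomy," arXiv:1903.07707, 2019.

[2] K. Bimpikis, O. Candogan, and D. Saban, "Spatial pricing in ride-sharing networks," *Operations Research*, vol. 67, no. 3, 2019.

[3] Q. Wei, R. Pedarsani, and S. Coogan, "Mixed autonomy in ride-sharing networks," arXiv:1908.11711, 2019.

[4] A. Siddiq and T. A. Taylor, "Ride-hailing platforms: Competition and autonomous vehicles," *Manufacturing & Service Operations Management*, 2022, doi:10.1287/msom.2021.1013.

[5] Z. Lian and G. van Ryzin, "Capturing the benefits of autonomous vehicles in ride hailing: The role of market configuration," *Management Science*, published online 2024, doi:10.1287/mnsc.2020.03112.

[6] S. Benjaafar, Z. Wang, and X. Yang, "The impact of automation on workers when workers are strategic: The case of ride-hailing," working paper.

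[7] S. Gao, X. Wu, A. Dimakis, and C. Courcoubetis, "The impact of autonomous vehicles on ride-hailing platforms with strategic human drivers," arXiv:2406.19014, 2024.

[8] D. Acemoglu and P. Restrepo, "Automation and new tasks: How technology displaces and reinstates labor," *Journal of Economic Perspectives*, vol. 33, no. 2, 2019.

[9] H. Hotelling, "Edgeworth's taxation paradox and the nature of demand and supply functions," *Journal of Political Economy*, vol. 40, no. 5, 1932.

[10] G. Debreu, "Excess demand functions," *Journal of Mathematical Economics*, vol. 1, no. 1, 1974.
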